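# RECEDING HORIZON STRATEGIES WITHOUT NERVOUSNESS FOR CONSTRAINED LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a linear-quadratic tracking problem with convex constraints is a nonexpansive function of the reference. We ask whether a receding horizon strategy can inherit this property, and we call a strategy nervous if its incremental gain from forecasts to executed trajectory is infinite. We construct a strategy that solves one problem of horizon $N$ per step, satisfies all constraints, and has gain at most $(1-2\theta)^{-1/2}+O(N^{-1/2})$, for any fixed $\theta\in(0,1/2)$ and forecast revisions of any size. It requires uniformly stabilizable dynamics, uniformly bounded constraint sets, and a known trajectory with a uniform feasibility margin, but no condition on active sets. With exact forecasts of a bounded reference it converges to the full-horizon solution, exponentially fast in $N$ if that solution meets a local controllability condition. In the same class, the usual strategy of applying $L$ controls per solve can be nervous for every $L$ and $N$. For strictly feasible polyhedral problems whose cost-to-go with all constraint values frozen has condition number at most $\gamma$, the lag needed to exclude nervousness is $\gamma\ln\gamma+O(\gamma)$. For these problems, long horizons, and small errors, a logarithmic barrier with weight proportional to the squared error size makes lag one incrementally stable, and this order is optimal.

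**Key words.** constrained optimal control, receding horizon control, nervousness, incremental stability, sensitivity analysis

**AMS subject classifications.** 49N10, 90C31, 93B45, 93D25

## 1. Introduction

Receding horizon control (RHC), or model predictive control, replaces a long optimal control problem by a sequence of short ones. Each short problem yields a plan for the next $N$ steps, of which the first $L$ are carried out. Xu and Anitescu [18] proved that for constrained linear-quadratic problems the result approaches the full-horizon solution exponentially fast in $N$. They assume uniform controllability of the active sets along a family of auxiliary problems, and they need the lag $L$ to be large enough. They asked whether the restriction on $L$ is necessary, and whether it reflects the nervousness that frequent replanning causes in inventory management [14].

Much is now known about accuracy. Exponential decay of sensitivity holds for regular nonlinear problems [11, 16]. Lag one is near-optimal for long horizons, both without constraints [8] and with constraints under regularity conditions and small prediction errors [7]. Longer lags can improve performance estimates [2], and they help in nonconvex problems with periodic optimal behavior [10]. Less is known about how two runs of the closed loop compare with each other. Reference [3] derives incremental stability when the closed loop is smooth near an exponentially stable equilibrium, and [15] gives sufficient conditions for contraction through a Lur'e analysis.

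We study this comparison for the problem $\mathcal P(s,t,x,d)$:

$$\min\ \frac12\sum_{k=s+1}^{t}|z_k-d_k|^2,\qquad z_k=(x_k,u_k), \tag{1.1a}$$

$$\text{s.t.}\quad x_k=A_kx_{k-1}+B_ku_k,\qquad x_s=x, \tag{1.1b}$$

$$z_k\in Z_k,\qquad s<k\le t. \tag{1.1c}$$

The sets $Z_k$ are closed and convex. The problem of [18] takes this form once the control index is shifted and the weights are absorbed into the variables. A sequence satisfying (1.1b) is a *trajectory on $(s,t]$ from $x$*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^2$ norm in time or the operator norm. The *full-horizon solution* $z^*$ solves $\mathcal P(0,T,x_0,d)$.

The solution of (1.1) is the projection of $d$ onto a convex set. It therefore never amplifies a change of the reference, however badly the problem is conditioned:

$$\|z(d)-z(d')\|\le\|d-d'\|. \tag{1.2}$$

A strategy with horizon $N$ has less information. At time $j$ it receives forecasts $d_{k|j}$, $j<k\le j+N$, and chooses $u_{j+1}$. The forecasts are *exact* if $d_{k|j}=d_k$. We allow forecasts issued before time $0$, which may be copies of the one issued at time $0$. Writing $\delta$ for the difference between two runs, we set

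$$\|\delta d\|_N^2=\frac1N\sum_{k\ge1}\ \sum_{j=k-N}^{k-1}|\delta d_{k|j}|^2 .$$

For exact forecasts this is $\|\delta d\|^2$. The *gain* of a strategy is the least $\Gamma$ such that $\|\delta z\|\le\Gamma\|\delta d\|_N$ for all pairs of runs from $x_0$. The strategy is *nervous* if its gain is infinite. Where stated, an unforeseen disturbance $w_k$ is added to the state $x_k$ of the plant.

We prove three results.

1. For polyhedral problems satisfying Assumption 2.1 with condition number $\gamma$, put $\kappa=\sqrt\gamma\,(1-1/\gamma)^{L/2}$. Lag $L$ RHC has finite gain if $\kappa<1$. If $\kappa>2$, a single problem makes it nervous for every $N>L$, with exact forecasts and no disturbances (Theorem 3.1). The lag condition of [18] is $\kappa<1$ with more conservative constants. A condition of this form is thus necessary to exclude nervousness.

2. In the same class, for long horizons and errors of small size $\varepsilon$, a barrier of weight $O(\varepsilon^2)$ makes lag one incrementally stable (Theorem 3.2). In the worst case, no strategy achieves this while staying within $o(\varepsilon)$ of the current plan (Proposition 3.3).

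3. Our main result needs neither polyhedral constraints nor a bound on $\gamma$. Under uniform stabilizability, boundedness, and strict feasibility (Assumption 4.1), an averaged strategy replans at every step, stays feasible, and satisfies (1.2) with a constant arbitrarily close to one for large $N$ (Theorem 4.4). With exact forecasts of a bounded reference it converges to $z^*$, exponentially fast under a condition on $z^*$ alone (Theorem 4.7).

Several ingredients come from earlier work. We take from [18] the Lyapunov estimate for the Riccati recursion and the modified terminal reference. Barrier RHC goes back to [17], and its error and smoothness are bounded in [13]. Averages of staggered receding horizon controllers appear in [1, 5, 6]. We average only the middle parts of plans that do not depend on one another. Such an average violates the dynamics. We repair it by linear tracking, as in tube methods [9], together with a feasibility reserve that adapts to the disagreement between plans. This repair is what makes hard constraints, gain near one, and exponential convergence compatible.

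Section 2 contains the sensitivity estimates, and Section 3 proves the first two results. Section 4, which is independent of them, treats the averaged strategy. Section 5 gives two examples, including the production cost model of [18].

## 2. Sensitivity of the horizon problem

In Sections 2 and 3, $Z_k=\{z: H_kz\ge q_k\}$, where $H_k$ has $r\ge1$ rows.

**Assumption 2.1.** *There are $\gamma>1$ and $M>0$ with the following properties.*

*(a) For all $0\le s<t$ and all $\xi$, some trajectory $\zeta$ on $(s,t]$ from $\xi$ satisfies $H_k\zeta_k=0$ for all $k$ and $|\xi|^2+\|\zeta\|^2\le\gamma|\xi|^2$.*

*(b) $\|H_k\|\le M$, and some trajectory $z^\circ$ satisfies $|x_0^\circ|,|z_k^\circ|\le M$ and $H_kz_k^\circ-q_k\ge1/M$ componentwise for all $k\ge1$.*

Part (a) holds for uniformly exponentially stable plants with input constraints. By [18, Proposition 2.14], it also holds when the index set of all constraints meets the uniform rank and controllability conditions of [18]. We put

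$$\rho=\sqrt{1-1/\gamma},\qquad\text{so that}\qquad \sum_{i\in\mathbb Z}\rho^{|i|}\le4\gamma .$$

Adding a trajectory from (a) to $z^\circ$ shows that every problem (1.1) is strictly feasible.

Given matrices $D_k$ on $(s,t]$, define the outputs of a trajectory $\zeta$ by $o_k(\zeta)=(\zeta_k,D_kH_k\zeta_k)$. Define the symmetric matrices $K_j$ by

$$|\xi|_{K_j}^2:=\xi^TK_j\xi=|\xi|^2+\min_\zeta\sum_{k=j+1}^t|o_k(\zeta)|^2, \tag{2.1}$$

where $\zeta$ ranges over the trajectories on $(j,t]$ from $\xi$.

**Lemma 2.2.** *Under Assumption 2.1, $I\preceq K_j\preceq\gamma I$. The minimizer in (2.1), with states $\xi_k$, satisfies*

$$\max\{|o_k|^2,\ |\xi_k|_{K_k}^2\}\le\rho^2|\xi_{k-1}|^2_{K_{k-1}},\qquad |o_k|\le\sqrt\gamma\,\rho^{k-j}|\xi| .$$

*The same holds if (2.1) is restricted to trajectories with $H_k\zeta_k=0$.*

*Proof.* The bounds on $K_j$ follow from Assumption 2.1(a). Tails of a minimizer are minimizers, so both terms of the maximum are at most

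$$\sum_{i\ge k}|o_i|^2=|\xi_{k-1}|_{K_{k-1}}^2-|\xi_{k-1}|^2\le\rho^2|\xi_{k-1}|_{K_{k-1}}^2 .$$

Iterating gives the second estimate. ∎

Let $b_k=H_kz_k-q_k$ denote the slack. For $\tau>0$, let $\mathcal P_\tau$ be (1.1) with $-\tau\sum_k\sum_i\ln (b_k)_i$ added to the objective, and let $\mathcal P_0=\mathcal P$. Functions of $b_k$ act componentwise.

**Proposition 2.3.** *Let Assumption 2.1 hold, and fix $s<t$ and $\tau\ge0$. For the solutions of $\mathcal P_\tau$ with two sets of data $(x,d)$, the quantity $|\delta z_k|$, and for $\tau>0$ also $\sqrt\tau\,|\delta\ln b_k|$, is at most*

$$\sqrt\gamma\Big(\rho^{k-s}|\delta x|+\sum_i\rho^{|k-i|}|\delta d_i|\Big). \tag{2.2}$$

*For equal data, the solutions of $\mathcal P_\tau$ and $\mathcal P_0$ differ by at most $8\gamma^{3/2}\sqrt{r\tau}$ at every stage.*

*Proof.* For $\tau>0$ the solution is interior and is characterized by

$$\sum_k\langle z_k-d_k-\tau H_k^Tb_k^{-1},\zeta_k\rangle=0\quad\text{for all trajectories }\zeta\text{ from }0 .$$

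By the implicit function theorem it is smooth in $(x,d,\tau)$. Put $D_k=\sqrt\tau\operatorname{diag}(b_k)^{-1}$ and differentiate along a path of data. This gives

$$\langle o(\dot z)-f,\ o(\zeta)\rangle=0,\qquad f_k=(\dot d_k,\ \dot\tau\mathbf 1/\sqrt\tau).$$

If $f=0$, then $\dot z$ is the minimizer in (2.1) from $\dot x$.

If $\dot x=0$, then $o(\dot z)$ is an orthogonal projection of $f$. When $f$ is supported at time $i$, we have $|o_i|\le|f_i|$, and the part of $\dot z$ after time $i$ is a minimizer in (2.1). By Lemma 2.2, the $(k,i)$ block of the projector has norm at most $\sqrt\gamma\rho^{k-i}$ for $k\ge i$. The projector is symmetric, so the bound $\sqrt\gamma\rho^{|k-i|}$ holds for all blocks. By linearity,

$$|o_k(\dot z)|\le\sqrt\gamma\Big(\rho^{k-s}|\dot x|+\sum_i\rho^{|k-i|}|f_i|\Big).$$

For fixed $\tau$, $o_k(\dot z)$ is the derivative of $(z_k,\sqrt\tau\ln b_k)$, and integration gives (2.2). For fixed $(x,d)$ we obtain $|\partial z_k/\partial\tau|\le4\gamma^{3/2}\sqrt{r/\tau}$.

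The solution of $\mathcal P_\tau$ has duality gap $(t-s)r\tau$ in the strongly convex problem $\mathcal P_0$, so it converges to the solution of $\mathcal P_0$ as $\tau\to0$. The remaining claims follow by taking this limit. ∎

## 3. Lag L receding horizon strategy

At the times $j=0,L,2L,\dots$, lag $L$ RHC solves $\mathcal P(j,j+N,x_j,d_{\cdot|j})$ and applies the first $L$ controls.

### 3.1. The critical lag

**Theorem 3.1.** *Let $\gamma>1$, $L\ge1$, and $\kappa=\sqrt\gamma\rho^L$.*

*(a) If $\kappa<1$, then under Assumption 2.1 lag $L$ RHC has finite gain for every $N\ge L$. Two runs with equal forecasts satisfy $|\delta x_{iL}|\le\kappa^i|\delta x_0|$.*

*(b) If $\kappa>2$, there is an $L$-periodic problem that satisfies Assumption 2.1 with this $\gamma$, has two states and only lower bounds on inputs, and makes lag $L$ RHC nervous for every $N>L$. More precisely, with exact forecasts, two state references that differ only at time $L$ produce runs whose difference does not tend to zero.*

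Both $\kappa=1$ and $\kappa=2$ correspond to $L=\gamma\ln\gamma+O(\gamma)$.

*Proof.* (a) Let $\Delta_i$ be the $\ell^2$ norm of the change in the forecast issued at time $iL$. By (2.2) and (1.2),

$$|\delta x_{(i+1)L}|\le\kappa|\delta x_{iL}|+\Delta_i ,$$

and the corresponding plan changes by at most $\gamma|\delta x_{iL}|+\Delta_i$ in $\ell^2$. Since $\sum_i\Delta_i^2\le N\|\delta d\|_N^2$, the gain is at most $\sqrt N(1+\gamma/(1-\kappa))$.

(b) *The problem.* Consider the scalar system

$$x_k=a_kx_{k-1}+g_ku_k+h_kv_k,\qquad v_k\ge\bar v_k,$$

with $L$-periodic coefficients. For $1\le k\le L$ they are as follows:

- $|a_k|=\rho$ for $k<L$ and $|a_L|=\sqrt{\gamma-1}$, with $a_1$ negative and the others positive;
- $g_L=1$ and $h_1=h$, and all other $g_k,h_k$ vanish.

Thus $a_1\cdots a_L=-\kappa$. We choose $h>0$ so large that $2+a_1^2/h^2<\kappa$.

To verify Assumption 2.1(a), use zero inputs until the next multiple of $L$, and there use $u$ to reset the state to zero. From time $L-1$ this gives $|\xi|^2+\|\zeta\|^2=\gamma|\xi|^2$. The same value results from earlier times because $1+\rho^2\gamma=\gamma$. For part (b) of the assumption, take the periodic trajectory with $u=0$ and $v=\bar v+1$. Periodic inputs have a periodic trajectory because $-\kappa\ne1$.

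Fix a sign $\varsigma=\pm1$. Put $\bar u_k=-\varsigma g_k$ and $\bar v_k=-\varsigma h_k$, and let $\bar x$ be the corresponding periodic state. Take the state reference $\bar x_k-\varsigma+\varsigma a_{k+1}$ and zero input references. Measure states, inputs, and costates from $(\bar x,\bar u,\bar v,\varsigma)$. The optimality conditions on $(0,N]$ are then the dynamics together with

$$u_k=-g_k\lambda_k,\qquad v_k=\max\{0,-h_k\lambda_k\},\qquad \lambda_k=x_k+a_{k+1}\lambda_{k+1}\ \ (k<N), \tag{3.1}$$

$$x_N-\lambda_N=\varsigma a_{N+1}. \tag{3.2}$$

The problem in the theorem consists of two decoupled copies, one for each sign. In each copy, periodicity implies that RHC iterates a single map $\Phi:x_0\mapsto x_L$.

*A fixed point.* We first solve the dynamics and (3.1), ignoring (3.2). Set

$$x_0=x_L=-1,\qquad x_k=a_kx_{k-1}\ \ (1\le k<L),\qquad \lambda_L=1+\kappa,$$

and obtain $\lambda_{L-1},\dots,\lambda_1$ from (3.1). These are all positive, because $x_k>0$ and $a_{k+1}>0$ for $1\le k<L$. Hence $v_1=0$ and $u_L=-1-\kappa$, so the dynamics hold up to time $L$.

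Continue forward with $\lambda_{k+1}=(\lambda_k-x_k)/a_{k+1}$. Then $\lambda_{L+1}=(2+\kappa)/a_1<0$, and

$$\lambda_{k+1}x_{k+1}=\lambda_kx_k-x_k^2-u_{k+1}^2-v_{k+1}^2 .$$

Since $\lambda_Lx_L<0$, we get $\lambda_Nx_N<0$, and so $x_N-\lambda_N\ne0$. The equations are positively homogeneous. A positive multiple of this solution therefore satisfies (3.2) for one of the two signs. In that copy $\Phi$ has a fixed point $\hat x$ whose plan has $\lambda_1>0$ and $\lambda_{L+1}<0$.

*The slope.* The plan is a continuous piecewise affine function of $x_0$. On each piece,

$$\delta x_k=a_k\delta x_{k-1}-G_k\delta\lambda_k,$$

where $G_k=g_k^2+h_k^2$ if $\lambda_k<0$ and $G_k=g_k^2$ otherwise. Backward induction gives $\delta\lambda_k=K_k\delta x_k$, with $K_N=1$ and $K_{k-1}=1+a_k^2K_k/(1+G_kK_k)$. Consequently

$$\Phi'=-\kappa\Big/\prod_{k=1}^L(1+G_kK_k)<0. \tag{3.3}$$

Near $\hat x$ the product equals $1+K_L$, and $G_{L+1}\ge h^2$ gives $K_L\le1+a_1^2/h^2$. Hence $|\Phi'|\ge\kappa/(2+a_1^2/h^2)>1$ there. So $\Phi$ is injective and $\hat x$ is repelling. No other orbit converges to $\hat x$.

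*Two references.* Add a number $\Delta$ to the state reference at time $L$. This affects only the first plan, in which $x_L$ now minimizes $J(x_L)-\Delta x_L$. Here $J$ is the least cost for prescribed $x_L$. It is strongly convex, and it is finite everywhere because $u_L$ is unconstrained. Every value of $x_L$ thus arises from some $\Delta$. Choose one $\Delta$ giving $x_L=\hat x$ and another giving $x_L\ne\hat x$. ∎

In this example every index set meets the rank and controllability conditions of [18]. Indeed, the constraints are bounds on distinct inputs, and the free input $u$ acts once in any $L$ consecutive steps. The instability arises because each plan postpones a correction to the cheap input $v_{L+1}$, and the next plan postpones it again. The theorem gives no lower bound on the amplitude of the resulting oscillation, so it is consistent with the accuracy results of [7].

### 3.2. Lag one with a barrier

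*Barrier RHC* solves $\mathcal P_\tau(j,j+N,x_j,d_{\cdot|j})$ at every time $j\ge0$ and applies the first control. We now allow disturbances. The constraints then hold for the planned pair, before $w_k$ is added.

Fix a reference with $|d_k|\le M$. For a change $\delta d$ of the forecasts, put $[\delta d]_j=\sum_{i=1}^N\rho^i|\delta d_{j+i|j}|$. We say that the data of a run have *error level $\varepsilon$* if $|x_0|\le M$, $|w_k|\le\varepsilon$, and $\sum_{i=1}^N\rho^i|d_{j+i|j}-d_{j+i}|\le\varepsilon$ for all $k$ and $j$.

**Theorem 3.2.** *Under Assumption 2.1 there are constants $C=C(\gamma)$ and $\Lambda=\Lambda(\gamma,M,r)$ with the following property. Suppose that $N\ge C$ and $C(\varepsilon+\Lambda\rho^N)\le\sqrt\tau\le1$. Then any two runs of barrier RHC with error level $\varepsilon$ satisfy*

$$|\delta z_k|\le C\Big(\bar\rho^{\,k}|\delta x_0|+\sum_{j=0}^{k-1}\bar\rho^{\,k-j}\big(|\delta w_{j+1}|+[\delta d]_j\big)\Big),\qquad\bar\rho^{\,2}=1-\frac1{2\gamma}. \tag{3.4}$$

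*Each such run also satisfies $|z_k-z_k^*|\le C\sqrt{r\tau}$ for $k\le T-N$.*

*Proof.* Fix $x_0$ and $T$, and let $\hat z$ solve $\mathcal P_\tau(0,T,x_0,d)$.

*Step 1: $\hat z$ is a run.* The trajectory $z^\circ$, with slacks $b^\circ_k$, solves $\mathcal P_\tau$ for the bounded reference $z_k^\circ-\tau H_k^T(b_k^\circ)^{-1}$. By (2.2), $|\hat z_k-d_k|\le\Lambda_0(\gamma,M,r)$.

Let $p_t$ be the gradient at $\hat x_t$ of the optimal value of $\mathcal P_\tau(t,T,\cdot,d)$. Let $\zeta$ be the trajectory from $\xi$ given by the last sentence of Lemma 2.2. Adding a small multiple of $\zeta$ to $\hat z$ leaves the slacks unchanged, so

$$\langle p_t,\xi\rangle\le\sum_{k>t}\langle\hat z_k-d_k,\zeta_k\rangle\le4\gamma^{3/2}\Lambda_0|\xi|=:\Lambda|\xi| .$$

For $j\le T-N$, let $\hat d_{\cdot|j}$ be the exact forecast with $p_{j+N}$ subtracted from its last state entry. By the principle of optimality, $\hat z$ restricted to $(j,j+N]$ solves $\mathcal P_\tau(j,j+N,\hat x_j,\hat d_{\cdot|j})$. Up to time $T-N$, therefore, $\hat z$ is the run with forecasts $\hat d$ and no disturbances.

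*Step 2: nearby runs contract.* Choose $\ell\ge1$ with $\gamma\rho^{2\ell}\le1/(4\gamma)$, and let $N\ge\ell+1$. Choose $c>0$ with

$$\exp(8c\sqrt\gamma\rho^{-\ell-1})\le1+1/(4\gamma).$$

Call a run *close* if $|x_j-\hat x_j|\le c\sqrt\tau$ and $[d-\hat d]_j\le c\sqrt\tau$ for all $j\le T-N$, where $d$ here denotes its forecasts.

By (2.2), on the first $\ell+1$ stages of each plan of a close run, the logarithms of the slacks are within $2c\sqrt\gamma\rho^{-\ell-1}$ of those of $\hat z$. Write $D_{k|j}$ and $K_{k|j}$ for the matrices of Section 2 belonging to plan $j$. It follows that

$$D_{k|j}^2\preceq\Big(1+\frac1{4\gamma}\Big)D_{k|j-1}^2,\qquad j<k\le j+\ell .$$

To bound $K_{j|j}$, follow the minimizer defining $K_{j|j-1}$ for $\ell$ steps, and then use Assumption 2.1(a). By Lemma 2.2,

$$|\xi|^2_{K_{j|j}}\le\Big(1+\frac1{4\gamma}\Big)|\xi|^2_{K_{j|j-1}}+\gamma|\xi_{j+\ell}|^2\le\Big(1+\frac1{2\gamma}\Big)|\xi|^2_{K_{j|j-1}} .$$

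The closed-loop Jacobian $J_j=\partial x_j/\partial x_{j-1}$ is the first step of the minimizer defining $K_{j-1|j-1}$. Hence

$$|J_j\xi|^2_{K_{j|j}}\le\Big(1+\frac1{2\gamma}\Big)\rho^2|\xi|^2_{K_{j-1|j-1}}\le\bar\rho^{\,2}|\xi|^2_{K_{j-1|j-1}},$$

and $\|J_k\cdots J_{j+1}\|\le\sqrt\gamma\bar\rho^{\,k-j}$ for $k\le T-N$. By (2.2), the first stage of plan $j$ has derivative at most $\sqrt\gamma(\rho|\dot x_j|+\rho^{-1}[\dot d]_j)$. The chain rule now shows that, at a close run, (3.4) holds for derivatives in place of differences, with a constant depending only on $\gamma$.

*Step 3: the actual run is close.* Interpolate linearly between the data of Step 1 and the actual data, and put $\bar\varepsilon=\varepsilon+\Lambda\rho^N$. Along this path $\dot x_0=0$, $|\dot w_k|\le\bar\varepsilon$, and $[\dot d]_j\le\bar\varepsilon$. As long as the runs remain close, Step 2 gives $|z_k-\hat z_k|\le C_1\bar\varepsilon$ with $C_1=C_1(\gamma)\ge1$.

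Take $C>C_1/c$. The inequalities that define closeness are then strict, so by continuity all runs on the path are close. The accuracy bound follows from the last claim of Proposition 2.3.

Since $T$ was arbitrary, the derivative form of (3.4) holds for all $k$ at all data of error level $\varepsilon$. These data form a convex set, and integration gives (3.4). ∎

We say that a strategy *follows the current plan within $\alpha$* if it always produces a next state within $\alpha$ of the first state of the solution of $\mathcal P(j,j+N,x_j,d_{\cdot|j})$. By Proposition 2.3, barrier RHC does so with $\alpha=O(\sqrt\tau)$, and for large $N$ Theorem 3.2 permits $\alpha=O(\varepsilon)$. This order cannot be improved.

**Proposition 3.3.** *There are a scalar time-invariant problem satisfying Assumption 2.1 and a constant $c>0$ with the following property. For all $N\ge3$ and $\varepsilon>0$ there are forecasts of error level $\varepsilon$ under which every strategy that follows the current plan within $c\varepsilon$ has two runs, from initial states of size $O(\varepsilon)$, that stay at least $c\varepsilon$ apart.*

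*Proof.* Take $x_k=-3x_{k-1}+u_k+6v_k$ with $v_k\ge0$ and zero reference. This is the system of Theorem 3.1(b) with $L=1$ and $\gamma=10$. Set

$$x_0=x_1=-1,\quad x_2=\tfrac{194}3,\qquad\lambda_1=4,\quad\lambda_2=-\tfrac53,\quad\lambda_3=-\tfrac{194}{37},$$

with all later states and costates zero. With the inputs of (3.1), these values satisfy the dynamics. They are optimal for every $N\ge3$ if the state forecast equals $x_2-3\lambda_3-\lambda_2$ at lead 2, equals $-\lambda_3$ at lead 3, and vanishes otherwise. Issue this forecast at every time.

By (2.2), $\lambda_1=-u_1$ and $\lambda_2=-u_2$ keep their signs for $|x_0+1|\le1/2$. By (3.3), $\Phi$ is decreasing, with slope at most $-4/3$ on that interval. Thus $\Phi(x)\le-5/3$ for $x\ge-1/2$, and $\Phi(x)\ge-1/3$ for $x\le-3/2$.

Any strategy that follows the plan within $1/6$ therefore exchanges these two half-lines at every step. Its runs from $-1/2$ and $-3/2$ stay at least $1$ apart. Positive homogeneity lets us scale the construction to error level $\varepsilon$. ∎

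## 4. Averaged receding horizon strategy

We now drop Assumption 2.1 and allow general convex constraints and forecasts of any size.

**Assumption 4.1.** *There are constants $M\ge1$, $\sigma>0$, $\mu\in(0,1)$, a known trajectory $z^\circ$ from $x_0^\circ=x_0$, and known matrices $F_k$ such that for all $k>j\ge0$:*

*(a) $Z_k$ has diameter at most $M$ and contains the ball of radius $\sigma$ about $z_k^\circ$;*

*(b) $\|A_k\|,\|F_k\|\le M$ and $\|(A_k+B_kF_k)\cdots(A_{j+1}+B_{j+1}F_{j+1})\|\le M\mu^{k-j}$.*

In this section $C$ denotes constants that depend only on $M$, $\sigma$, and $\mu$.

### 4.1. Restoring the dynamics

Let $\bar z_k=(\bar x_k,\bar u_k)\in Z_k$, $k>s$, be any sequence, and put $\bar x_s=x_s^\circ$. Its *defect* is

$$e_k=\bar x_k-A_k\bar x_{k-1}-B_k\bar u_k .$$

Given *reserves* $\alpha_k\in[0,1]$, we pull $\bar z$ toward $z^\circ$ and track the result, starting from $x_s=y_s^x=x_s^\circ$:

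$$y_k=(y_k^x,y_k^u)=(1-\alpha_k)\bar z_k+\alpha_kz_k^\circ,\qquad u_k=y_k^u+F_k(x_{k-1}-y_{k-1}^x). \tag{4.1}$$

The defect of $y$ is

$$p_k=(1-\alpha_k)e_k-(\alpha_k-\alpha_{k-1})A_k(\bar x_{k-1}-x_{k-1}^\circ), \tag{4.2}$$

where the last term is absent for $k=s+1$. The error $\xi_k=x_k-y_k^x$ obeys $\xi_k=(A_k+B_kF_k)\xi_{k-1}+w_k-p_k$. Thus $z_k-y_k=(\xi_k,F_k\xi_{k-1})$ is linear in $w-p$, and

$$|z_k-y_k|\le C_F\sum_{i\le k}\mu^{k-i}|w_i-p_i|,\qquad C_F=M+M^2/\mu. \tag{4.3}$$

Fix $\nu\in(0,1)$ so small that $C_F(2+M^2)\nu\le\sigma(1-\mu(1+\nu))$.

**Lemma 4.2.** *Under Assumption 4.1, suppose that each of $|\alpha_k-\alpha_{k-1}|$, $(1-\alpha_k)|e_k|$, and $|w_k|$ is at most $\nu\alpha_k$ wherever it is defined. Then $z_k\in Z_k$ and $|z_k-\bar z_k|\le2M\alpha_k$.*

*Proof.* By (4.2), $|w_i-p_i|\le(2+M^2)\nu\alpha_i$. Also $\alpha_i\le(1+\nu)^{k-i}\alpha_k$ for $i\le k$. So (4.3) gives $|z_k-y_k|\le\sigma\alpha_k$. By convexity, $Z_k$ contains the ball of radius $\sigma\alpha_k$ about $y_k$. Finally, $|y_k-\bar z_k|\le M\alpha_k$ and $\sigma\le M$. ∎

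We will take $\alpha_k=\min\{1,\tilde\alpha_k\}$, where

$$|\tilde\alpha_k-\tilde\alpha_{k-1}|\le\nu\tilde\alpha_k,\qquad|e_k|\le\nu\tilde\alpha_k. \tag{4.4}$$

The first two hypotheses of the lemma then hold. This is clear if $\tilde\alpha_k\le1$. Otherwise $\alpha_k=1$ and $\tilde\alpha_{k-1}\ge1-\nu$.

### 4.2. The strategy and its gain

**Definition 4.3.** *Choose an integer $m\ge2$ with $W:=N-2m\ge1$, and a number $\omega$ with*

$$\omega_m:=M^2\nu^{-2}(1+\nu)^{-m}\le\omega\le1 .$$

*For $j>m-N$, put $j_+=\max\{j,0\}$ and let the plan $z^{(j)}$ solve $\mathcal P(j_+,j+N,x^\circ_{j_+},d_{\cdot|j})$. The averaged strategy applies (4.1), with $s=0$, to*

$$\bar z_k=\frac1W\sum_{j=k-N+m}^{k-m-1}z_k^{(j)},\qquad\tilde\alpha_k=\omega+\frac1\nu\sum_{i=1}^{k+m}(1+\nu)^{-|k-i|}|e_i|,\qquad\alpha_k=\min\{1,\tilde\alpha_k\}.$$

Every plan exists, because it starts on $z^\circ$. After the initial plans with $j\le0$, one problem is solved per step.

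Each plan satisfies the dynamics, so the defect of $\bar z$ comes only from the plan that enters the average and the one that leaves it:

$$e_1=0,\qquad e_k=\frac1WA_k\Big(x_{k-1}^{(k-1-m)}-x_{k-1}^{(k-1-N+m)}\Big)\quad(k\ge2). \tag{4.5}$$

In particular, $|e_k|\le M^2/W$. Moreover, $e_{k+m}$ is known at time $k-1$, when $u_k$ is chosen. The strategy therefore uses only forecasts that have already been issued.

**Theorem 4.4.** *Let Assumption 4.1 hold. For arbitrary forecasts and all disturbances with $|w_k|\le\nu\omega$, the averaged strategy satisfies $z_k\in Z_k$ for all $k$. Any two such runs satisfy*

$$\|\delta z\|\le\sqrt{\frac NW}\Big(1-\omega+\frac C{\sqrt W}\Big)\|\delta d\|_N+C\|\delta w\|. \tag{4.6}$$

*Proof.* Passing from $\tilde\alpha_{k-1}$ to $\tilde\alpha_k$ multiplies each existing weight by $(1+\nu)^{\pm1}$ and adds the term $i=k+m$. Hence

$$|\tilde\alpha_k-\tilde\alpha_{k-1}|\le\nu(\tilde\alpha_k-\omega)+M^2\nu^{-1}(1+\nu)^{-m}\le\nu\tilde\alpha_k .$$

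So (4.4) holds. Since $\alpha_k\ge\omega$, Lemma 4.2 gives feasibility.

Each plan is the projection of its forecast onto a fixed convex set. By (1.2),

$$\sum_j\|\delta z^{(j)}\|^2\le N\|\delta d\|_N^2 .$$

We apply Jensen's inequality to $\bar z$. In (4.5), each plan occurs at most twice, at different times. This gives

$$\|\delta\bar z\|^2\le\frac NW\|\delta d\|_N^2,\qquad\|\delta e\|^2\le\frac{2M^2N}{W^2}\|\delta d\|_N^2. \tag{4.7}$$

Young's convolution inequality yields $\|\delta\alpha\|\le C\|\delta e\|$. Also $\omega\le\tilde\alpha_k\le\omega+C/W$, so $|\alpha_k-\alpha_{k-1}|\le C/W$. Taking differences in (4.1) and (4.2), we find

$$|\delta y_k|\le(1-\omega)|\delta\bar z_k|+M|\delta\alpha_k|,$$

$$|\delta p_k|\le|\delta e_k|+2M^2|\delta\alpha_k|+M^2|\delta\alpha_{k-1}|+\frac CW|\delta\bar z_{k-1}| .$$

By (4.3) and linearity, $\|\delta z-\delta y\|\le C(\|\delta p\|+\|\delta w\|)$. Therefore

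$$\|\delta z\|\le(1-\omega+C/W)\|\delta\bar z\|+C\|\delta e\|+C\|\delta w\|,$$

and (4.7) gives (4.6). ∎

### 4.3. Convergence to the full-horizon solution

The following condition says that $z^*$ and any nearby feasible trajectory can exchange their tails.

**Definition 4.5.** *The solution $z^*$ has the crossing property with constants $(t_0,\beta,\eta_0)$ if the following holds for all $0\le a\le T-t_0$. Let $z$ be a feasible trajectory on $(a,a+t_0]$ from some $x_a$, with*

$$\eta^2:=|x_a-x_a^*|^2+\sum_{k=a+1}^{a+t_0}|z_k-z_k^*|^2\le\eta_0^2 .$$

*Then there is a trajectory $\zeta$ on $(a,a+t_0]$ from $0$, with final state $x_{a+t_0}-x^*_{a+t_0}$, such that $\|\zeta\|\le\beta\eta$, $z_k^*+\zeta_k\in Z_k$, and $z_k-\zeta_k\in Z_k$.*

For polyhedral problems with bounded data, this follows from [18, Assumption 2.20] if the inactive constraints at $z^*$ have a uniform positive slack. That assumption allows any state $\xi$ to be reached from $0$ in $t_0$ steps by a trajectory of norm at most $\beta|\xi|$ that leaves the values of the active constraints unchanged. The other constraints remain satisfied when $\eta_0$ is small. Nothing is required of the active sets of the short problems.

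**Lemma 4.6.** *Let Assumption 4.1 hold, let $|d_k-z_k^\circ|\le M$, and let the forecasts be exact. For a plan with $j+N\le T$ and for $0\le l\le m$, put*

$$S_l=\sum_{k=(j+l)_++1}^{j+N-l}|z_k^{(j)}-z_k^*|^2 .$$

*Then $S_l\le C/(l+1)$. If $z^*$ has the crossing property, then $S_l\le C'e^{-cl}$, where $C'$ and $c>0$ depend only on $M,\sigma,\mu,t_0,\beta,\eta_0$.*

*Proof.* Write $z=z^{(j)}$ and $\Delta_k=z_k-z_k^*$, and let $\Delta_k^x=x_k-x_k^*$. We first show that

$$\sum_{k=a+1}^b|\Delta_k|^2\le C(|\Delta_a^x|+|\Delta_b^x|),\qquad j_+\le a<b\le j+N. \tag{4.8}$$

Replace $z$ by $(z+z^*)/2$ on $(a,b]$. The new sequence satisfies (1.1c). Its only defects are at times $a+1$ and $b+1$, and they have size at most $M|\Delta_a^x|$ and $M|\Delta_b^x|$.

The choice $\tilde\alpha_k=\nu^{-1}\sum_i(1+\nu)^{-|k-i|}|e_i|$ satisfies (4.4). Lemma 4.2 thus turns the new sequence into a feasible trajectory from $x^\circ_{j_+}$. The stage cost $\varphi_k=\frac12|\cdot-d_k|^2$ is $2M$-Lipschitz on $Z_k$, so the repair costs at most $4M^2\sum_k\alpha_k$. Optimality of $z$ gives

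$$\sum_{k=a+1}^b\Big(\varphi_k(z_k)-\varphi_k\big(\tfrac12(z_k+z_k^*)\big)\Big)\le C(|\Delta_a^x|+|\Delta_b^x|).$$

The same argument on $(0,T]$ gives this inequality with $z$ and $z^*$ interchanged. The two left sides add up to $\frac14\sum|\Delta_k|^2$, which proves (4.8).

In particular, $S_0\le C$. For $l\ge1$, apply (4.8) with $a=(j+l)_+$ and $b=j+N-l+1$. If $a=0$, then $\Delta^x_a=0$. Every other boundary term is counted in $S_{l-1}$ but not in $S_l$. Hence $S_l^2\le C(S_{l-1}-S_l)$. For $S_l>0$ this implies

$$\frac1{S_l}\ge\frac1{S_{l-1}}+\frac1{C+S_0},$$

and the first claim follows.

Now assume the crossing property. By the first claim, $S_{l-1}\le\eta_0^2$ for all $l$ above a constant $l_0\ge1$. Let $l_0\le l\le m-t_0-1$, and put $a=j+l$ and $b=j+N-l-t_0$. Let $\zeta^a$ and $\zeta^b$ be the trajectories of Definition 4.5 starting at $a$ and $b$, with corresponding quantities $\eta_a$ and $\eta_b$. Define

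$$\zeta=\begin{cases}\zeta^a&\text{on }(a,a+t_0],\\ \Delta&\text{on }(a+t_0,b],\\ \Delta-\zeta^b&\text{on }(b,b+t_0],\\ 0&\text{elsewhere.}\end{cases}$$

If $a\le0$, the plan starts at $x_0$, and we instead take $\zeta=\Delta$ on $(0,b]$ and $\eta_a=0$.

In both cases $\zeta$ is a trajectory from $0$. Moreover, $z-\zeta$ is feasible for the short problem, and $z^*+\zeta$ is feasible for the full one. Adding the optimality conditions $\langle z-d,-\zeta\rangle\ge0$ and $\langle z^*-d,\zeta\rangle\ge0$ gives $\langle\Delta,\zeta\rangle\le0$. By the Cauchy–Schwarz inequality,

$$S_{l+t_0+1}\le S_{l+t_0}\le\beta(\eta_a^2+\eta_b^2)\le\beta(S_{l-1}-S_{l+t_0+1}).$$

Thus $S_{l+t_0+1}\le\frac\beta{1+\beta}S_{l-1}$, and iteration proves the second claim. ∎

The last step is the hole-filling argument familiar from elliptic regularity theory.

**Theorem 4.7.** *Let Assumption 4.1 hold, let $|d_k-z_k^\circ|\le M$ and $|w_k|\le\nu\omega$, and let the forecasts be exact. For all $T$ and $k\le T-N$, the averaged strategy satisfies*

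$$|z_k-z_k^*|\le C(m^{-1/2}+\omega).$$

*If $z^*$ has the crossing property, then*

$$|z_k-z_k^*|\le C'(e^{-cm}+\omega),$$

*where $C'$ and $c>0$ depend only on $M,\sigma,\mu,t_0,\beta,\eta_0$.*

*Proof.* Let $S$ be the largest value of $S_{m-1}$ among the plans $j\le k-1$. By Jensen's inequality, $|\bar z_k-z_k^*|\le\sqrt S$. By (4.5), $|e_i|\le2M\sqrt S/W$ for $i\le k+m$. Hence $\alpha_k\le\omega+C\sqrt S$, and Lemma 4.2 gives $|z_k-z_k^*|\le C(\sqrt S+\omega)$. Now apply Lemma 4.6. ∎

Two choices of the parameters are of particular interest for large $N$.

- Take $m=\lfloor\theta N\rfloor$ with $0<\theta<1/2$, and $\omega=\omega_m$. The gain is at most $(1-2\theta)^{-1/2}+O(N^{-1/2})$. Under the crossing property, the error is exponentially small in $N$.
- Take $m=\lceil\sqrt N\rceil$, and let $\omega$ be a sufficiently large multiple of $N^{-1/2}$. The gain is at most $1$, and the error is $O(N^{-1/4})$ without the crossing property.

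The limiting value $1$ is optimal for every problem satisfying Assumption 4.1. Perturb $u_1^\circ$ slightly and let the feedback $F_k$ damp the perturbation. This gives a second feasible trajectory at finite positive $\ell^2$ distance from $z^\circ$. Each of the two trajectories, used as a reference, is its own full-horizon solution. By Fatou's lemma, any strategies that converge pointwise to that solution as $N\to\infty$ have gains with lower limit at least $1$.

Theorem 4.4 also limits the amplification of variance known as the bullwhip effect [4]. Take $w=0$ and square-integrable random forecasts, and apply (4.6) to them and an independent copy. The values $z_k$ with $k\le T-N$ depend only on forecasts for times up to $T$. With $\Gamma$ the gain and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$, we obtain

$$\sum_{k\le T-N}\operatorname{Var}z_k\le\frac{\Gamma^2}N\sum_{k\le T}\ \sum_{j=k-N}^{k-1}\operatorname{Var}d_{k|j}.$$

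## 5. Examples

### 5.1. A production cost model

In the model of [18], a slow generator with output $x_k$ serves part of a bounded demand $D_k$:

$$\min\sum_k c_1(x_k-D_k)^2+c_2x_k^2+u_k^2,\qquad x_k=x_{k-1}+u_k,\quad0\le x_k\le G,\quad|u_k|\le U.$$

Completing the square and scaling $x$ gives the form (1.1). If $0<x_0<G$, Assumption 4.1 holds with $z_k^\circ=(x_0,0)$ and, in the original units, $F_k=-1$. The averaged strategy is therefore feasible for all demand forecasts, and

$$\|\delta x\|\le\Gamma\,\frac{c_1}{c_1+c_2}\,\|\delta D\|_N .$$

Suppose that among any $t_0$ consecutive steps there is a step $k$ with $|u_k^*|\le U-\sigma'$, for some fixed $\sigma'>0$. Given a nearby trajectory $z$, put $\Delta=z-z^*$. Take $\zeta=0$ before $k$, $\zeta_k=(\Delta_k^x,\Delta_k^x)$, and $\zeta=\Delta$ after $k$.

The sequences $z^*+\zeta$ and $z-\zeta$ consist of states and ramps of $z$ and $z^*$, except for the two ramps $u_k^*+\Delta_k^x$ and $u_k^*-\Delta_{k-1}^x$. These are admissible for small $\Delta$. So the crossing property holds, and Theorem 4.7 gives exponential convergence. This includes solutions that reach the capacity $G$, where the active bound fixes the state and the controllability assumption of [18] fails.

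### 5.2. A problem for which no lag suffices

**Proposition 5.1.** *The problem*

$$x_k=-2x_{k-1}+u_k,\qquad0\le x_k\le3,\qquad3\le u_k\le7,\qquad x_0=1,$$

*satisfies Assumption 4.1, and lag $L$ RHC is nervous for all $1\le L\le N$, even with exact forecasts.*

*Proof.* Take $z_1^\circ=(2,4)$, $z_k^\circ=(2,6)$ for $k\ge2$, and $F_k=2$. Every state in $[0,3]$ has a feasible successor, so RHC is well defined.

With the reference $d_k=(1,0)$, the run stays at $(1,3)$. From a state close enough to $1$, the plan $u\equiv3$ is still optimal, since the derivative of the cost with respect to each control is close to $3$.

Each step of a plan minimizes, over $x_k$, a strictly convex function of $x_k$ plus a convex function of $x_k+2x_{k-1}$. The map $x_{k-1}\mapsto x_k$ is therefore nonincreasing. Near $1$ it equals $3-2x_{k-1}$. It follows that $1$ is repelling and has no other preimage.

Now raise the state reference at time $1$ until the first plan has $x_1>1$. The resulting run does not converge to $1$, although the reference was changed at only one time. ∎

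A similar dead zone is known to occur with $\ell^1$ input costs [12]. By Theorem 4.4, the averaged strategy has gain at most one on this problem for large $N$ and suitable parameters.

## 6. Conclusions

Frequent replanning can make RHC infinitely sensitive to its data, even with exact forecasts and arbitrarily long horizons. Under Assumption 2.1, the lag that excludes this is $\gamma\ln\gamma+O(\gamma)$. For small errors and long horizons, a barrier of optimal order can replace the lag. Without that assumption there may be no adequate lag at all. Under Assumption 4.1, the averaged strategy nevertheless comes arbitrarily close to the nonexpansiveness of the full-horizon solution, and it converges exponentially when that solution has the crossing property.

These results have limits. Theorem 3.1 concerns sensitivity rather than cost, and it leaves the range $1\le\kappa\le2$ open. The averaged strategy relies on forecasts more than $m$ steps old, does not reoptimize from the measured state, and tolerates only disturbances covered by its reserve. Our arguments use convexity throughout and do not apply to nonlinear dynamics.
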